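# Sharp optimality of model averaging under covariate shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression model is trained on one population and used on another, the analyst must decide how strongly to reweight the training sample. Zhang, Xie and Zhang (2026) average least-squares fits over $M$ powers of an estimated density ratio. They prove asymptotic optimality when the dimension $p$ is fixed, the ratio is bounded, and the approximation error $\xi$ is of larger order than $M/\sqrt n$. We show that the optimality of this estimator is governed by $N=p+n\xi$. Under regularity conditions that allow growing dimension and unbounded ratios, it is asymptotically optimal on every grid of exponents as soon as $N\to\infty$. When $N$ stays bounded, no rule for choosing the weights is uniformly optimal. We also bound the regret relative to the best convex combination chosen in hindsight. For ratios bounded away from zero and infinity and designs with bounded leverage, the leading term is $\min(M,p,\log N)/n$, and a lower bound over all estimators shows that this term cannot be improved. The errors need only four moments.

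## 1 Introduction

Prediction rules are often applied to covariates whose distribution differs from that of the training data. If the conditional law of the response is unchanged, weighting by the density ratio corrects the discrepancy, usually at a cost in variance. Raising the ratio to a power $\lambda\in[0,1]$ interpolates between ordinary least squares (OLS) and importance-weighted least squares (IWLS). The power can be selected by an information criterion (Shimodaira, 2000) or by cross-validation (Sugiyama et al., 2007).

Zhang, Xie and Zhang (2026), henceforth ZXZ, instead average over a grid of $M$ powers. Their main result, Theorem 3, states that this adaptive importance-weighted model averaging (AIWMA) estimator is asymptotically as good as the best convex combination of the candidates. It assumes a fixed dimension, a bounded density ratio, and

$$
\frac{M^2}{n\xi_n^2}\to0,\qquad \frac{\phi_n}{n\xi_n}\to0,\qquad \kappa_n^\infty=o_p(\xi_n). \tag{1}
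$$

Here $\xi_n$ is the approximation error of the working model, $\phi_n$ is a penalty level, and $\kappa_n^\infty$ is the largest error in the estimated powers of the ratio. Under (1), the approximation error dominates the estimation error, and IWLS alone already has the same optimality property. The case in which bias and variance compete, which motivates averaging, is not covered.

Optimality of Mallows-type averaging without distribution shift has been studied by Hansen (2007), Wan et al. (2010), Zhang (2021) and Peng (2025). Tsybakov (2003) identified the rate $M/n$ for aggregating a small number of candidates. Bellec (2018) treated affine estimators, and Peng (2026) obtained minimax rates for their convex aggregation and showed that Mallows' criterion attains them. These guarantees for general candidate sets deteriorate as $M$ grows. Bounds free of $M$ are known for ordered smoothers (Kneip, 1994; Bellec and Yang, 2020), but they compare with the best single candidate and require commuting symmetric matrices. Weighted least-squares fits lack that structure. Under covariate shift, Dinu et al. (2023) aggregate given predictors with leading constant two, and Wang (2023) selects a ridge penalty by pseudo-labeling.

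This paper strengthens the theorem of ZXZ without changing their estimator. We first replace the condition on $M$ and $\xi_n$ in (1) by $p+n\xi_n\to\infty$, and show that this requirement cannot be removed. We then prove that the cost of choosing the weights is logarithmic in $p+n\xi_n$, however fine the grid. This yields optimality even after the approximation error has been subtracted from both sides of the ratio. Finally, we prove a matching lower bound.

Several tools have precedents. We use the first-order condition for the weights as in Bellec (2018), and we partition by a monotone function as in the theory of ordered smoothers. Approximating an analytic family in logarithmic dimension is classical; Polyanskiy and Wu (2020) use analyticity to obtain logarithmic complexity in mixture models. That adaptation is costly in fixed dimension and becomes possible in growing dimension is familiar from shrinkage estimation (Hansen, 2016; Armstrong et al., 2023).

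Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Material examines the conditions and contains all proofs.

## 2 Problem setup

### 2.1 Covariate shift

We observe i.i.d. source pairs $(x_i,y_i)$, $i\le n$, and an independent i.i.d. sample of target covariates $x_j'$, $j\le n_t$. In both populations,

$$
y=f(x)+\varepsilon,\qquad E(\varepsilon\mid x)=0,\qquad E(\varepsilon^2\mid x)=\sigma^2 .
$$

Write $E_S$ and $E_T$ for source and target expectations, and $\delta$ for the density of the target covariate law with respect to the source law. Limits are taken as $n\to\infty$. The distributions, $f$, $n_t$, the dimension and the grid may all depend on $n$.

The working model is $h(x)^\top\theta$ with $h(x)\in\mathbb R^p$ and $E_T(hh^\top)$ nonsingular. The predictions below are invariant under a change of basis, so we take $E_T(hh^\top)=I_p$. Define

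$$
\theta^*=E_T(hf),\qquad b(x)=f(x)-h(x)^\top\theta^*,\qquad \xi_n=E_T(b^2),\qquad N_n=p+n\xi_n .
$$

This $\xi_n$ equals the quantity so denoted by ZXZ, because their population IWLS coefficient is $\theta^*$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ do not depend on $n$ and may change between lines.

### 2.2 Adaptive importance-weighted model averaging

Let $\mathcal F$ be the $\sigma$-field generated by both covariate samples, and let $\hat\delta_i\ge0$ be an $\mathcal F$-measurable estimate of $\delta_i=\delta(x_i)$. Let $H$ have rows $h_i^\top=h(x_i)^\top$. With $0^0=1$, put

$$
\hat\Delta^\lambda=\operatorname{diag}(\hat\delta_i^\lambda),\qquad \hat S(\lambda)=n^{-1}H^\top\hat\Delta^\lambda H .
$$

For a grid $0=\lambda_1<\dots<\lambda_M=1$ and $w$ in the probability simplex $\mathcal W$, define

$$
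L_m=n^{-1}\hat S(\lambda_m)^{-1}H^\top\hat\Delta^{\lambda_m},\qquad L(w)=\sum_m w_mL_m,\qquad \hat\theta(w)=L(w)y .
$$

The estimators may be defined arbitrarily when an inverse does not exist. The AIWMA weight vector $\hat w$ minimizes over $\mathcal W$ the criterion

$$
\mathcal C(w)=\{\hat\theta(w)-L_My\}^\top\hat\Sigma\,\{\hat\theta(w)-L_My\}+\phi_n\hat\sigma^2\operatorname{tr}\{\hat\Sigma L(w)L_M^\top\},
$$

where $\phi_n>0$, $\hat\Sigma=n_t^{-1}\sum_jh(x_j')h(x_j')^\top$ and $\hat\sigma^2=\|y-HL_1y\|^2/(n-p)$.

For fixed $w$, let $\ell(w)=\|\hat\theta(w)-\theta^*\|^2$ and $R(w)=E\{\ell(w)\mid\mathcal F\}$. The target excess loss and the target excess prediction error are

$$
\mathrm{TEL}(w)=\xi_n+\ell(w),\qquad \mathrm{TEPE}(w)=\xi_n+R(w).
$$

ZXZ study the second function, evaluated at $\hat w$. The first is the squared $L^2$ distance, under the target law, between $f$ and the rule actually fitted. We treat both. The *regret* of an estimator $\tilde\theta$ is $\|\tilde\theta-\theta^*\|^2-\min_w\ell(w)$.

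## 3 Theoretical properties of AIWMA

Misspecification and the errors in the two estimated covariate quantities are measured by

$$
\omega_n=E_S\big[b^2\{1+\delta^2\|h\|^2/p\}\big],\qquad
\kappa_n^2=\Big\|\frac1n\sum_i(\hat\delta_i-\delta_i)^2h_ih_i^\top\Big\|,\qquad
s_n=\|\hat\Sigma-I\| .
$$

**Assumption 1.** $\sigma^2\ge c$, and $E(\varepsilon^4\mid x)\le C$ almost surely.

**Assumption 2.** $p=o(n)$. For some constant $\eta>0$, with probability tending to one, $\hat S(1)\succeq cI$ and $\hat S(0)+\hat S(2+\eta)\preceq CI$.

**Assumption 3.** $\omega_n=O(1)$ and $\kappa_n+s_n=o_p(1)$.

Assumption 1 is the error condition of ZXZ. Assumption 2 replaces boundedness of the ratio by a moment condition. Assumption 3 asks for consistency without a rate. None of them involves the grid. Section S1 derives all three from the conditions of ZXZ and gives other sufficient conditions.

### 3.1 Asymptotic optimality on an arbitrary grid

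**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that either*

*(i) $(1+\phi_n)p/(n\xi_n)\to0$ and $\kappa_n^2\omega_n=o_p(\xi_n)$; or*

*(ii) $\phi_n\to2$, $N_n\to\infty$ and $\omega_n=O(N_n/n)$.*

*Then, for every sequence of grids,*

$$
\frac{\mathrm{TEPE}(\hat w)}{\min_{w\in\mathcal W}\mathrm{TEPE}(w)}\xrightarrow{p}1,
\qquad
\frac{\mathrm{TEL}(\hat w)}{\min_{w\in\mathcal W}\mathrm{TEL}(w)}\xrightarrow{p}1 . \tag{2}
$$

Case (i) contains Theorem 3 of ZXZ. For fixed $p$ and $\phi_n$, it lowers the required approximation error from $\xi_n\gg M/\sqrt n$ to $\xi_n\gg1/n$. It also relaxes the required accuracy of the ratio from $o_p(\xi_n)$ to $o_p(\xi_n^{1/2})$.

Case (ii) includes the range in which bias and variance compete. If $c\le\delta\le C$ and $\|h\|^2\le Cp$, then $\omega_n\le C\xi_n$ for every $f$, so the condition on $\omega_n$ holds automatically. When $p\to\infty$, the single choice $\phi_n=2$ is then optimal under correct specification, local misspecification and fixed misspecification alike.

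### 3.2 A logarithmic oracle inequality

Let $\rho_n\ge1$ be a deterministic sequence such that, with probability tending to one,

$$
\lambda_2\ge1/\rho_n\quad\text{or}\quad\min_i\hat\delta_i\ge e^{-\rho_n}. \tag{3}
$$

The choice $\rho_n=1/\lambda_2$ is always available. Put $J_n=1+\log\rho_n$ and

$$
K_n=\min\big\{p,\ J_n^2M,\ J_n^2\log(2+p+n\omega_n)\big\},\qquad
r_n=\frac pn(\omega_n+s_n^2)+\kappa_n^2\omega_n .
$$

**Theorem 2.** *If Assumptions 1–3 hold and $\phi_n=2$, then*

$$
\mathrm{TEL}(\hat w)=\min_{w\in\mathcal W}\mathrm{TEL}(w)+O_p\Big(\frac{K_n}n+r_n\Big), \tag{4}
$$

$$
\mathrm{TEPE}(\hat w)=\min_{w\in\mathcal W}\mathrm{TEPE}(w)+O_p\Big(\frac{\sqrt{pK_n}}n+r_n\Big). \tag{5}
$$

If the estimated ratios are bounded away from zero, we may take $J_n=O(1)$ for every grid. If they are at least $n^{-C}$, we may take $J_n=O(\log\log n)$. When $J_n=O(1)$ and $\omega_n=O(\xi_n)$, the leading term in (4) is at most of order $\log(2+N_n)/n$, while the oracle TEPE is at least of order $N_n/n$. The ratio error enters only through its square, multiplied by the misspecification.

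The bound is precise enough to remove $\xi_n$, which no choice of weights can affect, from (2).

**Corollary 1.** *In the setting of Theorem 2, suppose that $K_n=o(p)$, $\omega_n\to0$ and $\kappa_n^2\omega_n=o_p(p/n)$. Then*

$$
\frac{\mathrm{TEPE}(\hat w)-\xi_n}{\min_w\mathrm{TEPE}(w)-\xi_n}\xrightarrow{p}1,
\qquad
\frac{\mathrm{TEL}(\hat w)-\xi_n}{\min_w\mathrm{TEL}(w)-\xi_n}\xrightarrow{p}1 .
$$

This conclusion implies (2), and it remains informative when $\xi_n$ is much larger than $p/n$.

### 3.3 Lower bounds

The condition $N_n\to\infty$ cannot be removed, whatever criterion is used.

**Proposition 1.** *Fix $h$ and the two covariate laws, with $\delta$ bounded and $E_S\|h\|^2<\infty$. Let $\hat\delta_i=\delta_i$, and let the errors be $N(0,\sigma^2)$ and independent of the covariates. Let $g$ be a bounded function whose source and target least-squares coefficients differ. There is a constant $t>0$ such that no data-dependent weights $\tilde w$ satisfy*

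$$
\mathrm{TEPE}(\tilde w)\big/\min_w\mathrm{TEPE}(w)\xrightarrow{p}1
$$

*both when $f=0$ and when $f=tg/\sqrt n$.*

Such a $g$ exists unless $\delta h$ is almost surely a linear transformation of $h$. In both models $N_n$ is bounded and $\omega_n=O(N_n/n)$.

The next result shows that the logarithm in (4) is unavoidable. It applies to every estimator of $\theta^*$, including those that are not averages of the candidates.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let the grid be equally spaced with $M\ge3$, and let $C_0p/n\le\xi_n\le1/p$. There exist covariate laws with $4/9\le\delta\le2$, a basis with $\|h\|^2=p$, and a function $b$ with $E_T(hb)=0$ and $E_T(b^2)=\xi_n$, such that, for $f=h^\top\theta+b$, standard normal errors and $\hat\delta_i=\delta_i$,*

$$
\inf_{\tilde\theta}\ \sup_{\theta\in\mathbb R^p}\
\Pr\nolimits_\theta\Big\{\|\tilde\theta-\theta\|^2-\min_{w\in\mathcal W}\ell(w)\ge\frac{c\min(M,p,\log N_n)}n\Big\}\ge\frac25 .
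$$

*The estimator may use $b$ and both covariate laws.*

**Corollary 2.** *Let the grid and $\xi_n$ be as in Theorem 3, with $p^2=o(n)$, $n_t\ge p^3$ and $n_t\to\infty$. Consider all models with approximation error $\xi_n$, standard normal errors, $\|h\|^2\le p$ and a known ratio in $[4/9,2]$. Along every sequence of such models, AIWMA with $\phi_n=2$ has regret*

$$
O_p\{\min(M,p,\log N_n)/n\}.
$$

*No estimator has regret of smaller order along every such sequence.*

## 4 Concluding remarks

Under the stated conditions, AIWMA is asymptotically optimal once $p+n\xi_n$ diverges, and the grid may be refined without limit. In the range of Corollary 2, its regret also has the minimax order.

Three questions remain. The lower bound concerns (4), and we do not know whether (5) is sharp. We have not shown that the factor $J_n^2$ is needed. Finally, Corollary 1 requires $\omega_n\to0$. With growing dimension and nonvanishing misspecification, $b$ acts like heteroscedastic noise, which suggests that a sandwich or jackknife penalty is needed to remove the term $p\omega_n/n$.

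# Supplementary Material

## S1 Further discussion of regularity conditions

ZXZ assume a fixed $p$, an intercept, a bounded $\delta$, population Gram matrices with eigenvalues bounded below, bounded fourth moments of $\varepsilon$ and $\|h\|$, and bounded $E_S(b^2\|h\|^2)$. They impose (1) with $\min(n,n_t)$ in place of $n$.

Under these conditions our normalization changes norms by bounded factors, so $\omega_n$ and $\xi_n$ are $O(1)$. Hence $\kappa_n^\infty=o_p(1)$, and the $\hat\delta_i$ are bounded with probability tending to one. In general,

$$
\kappa_n\le\kappa_n^\infty\|\hat S(0)\|^{1/2},\qquad
\Big\|\hat S(1)-\frac1n\sum_i\delta_ih_ih_i^\top\Big\|\le\kappa_n\|\hat S(0)\|^{1/2}.
$$

Chebyshev's inequality now gives Assumptions 2 and 3. Moreover, (1) gives $n\xi_n/(1+\phi_n)\to\infty$ and $\kappa_n^2\omega_n=o_p(\xi_n^2)$. Thus Theorem 1(i) applies.

Assumption 2 also holds in the following two settings, provided that $\kappa_n=o_p(1)$.

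- The basis and covariate laws are fixed, $\hat\delta_i\le C(1+\delta_i)$, and $E_S\{(1+\delta^{2+\eta})\|h\|^2\}<\infty$. Here the law of large numbers applies. This covers a normal mean shift with a polynomial basis, for which $\delta$ is unbounded.
- The true and estimated ratios are bounded, $h$ is uniformly sub-Gaussian under the source law, and $p=o\{\min(n,n_t)\}$. Here the sample second-moment matrices have spectral error $O_p(\sqrt{p/n})$ or $O_p(\sqrt{p/n_t})$ (Vershynin, 2018, Section 4.7), which also gives $s_n=o_p(1)$.

## S2 Proofs of the theoretical results

### S2.1 Auxiliary lemmas

In Sections S2.1–S2.3 we work on the $\mathcal F$-measurable event on which the inequalities of Assumption 2 and (3) hold and $s_n\le1/2$. Its probability tends to one.

We also write $b$ and $\varepsilon$ for the vectors $(b(x_i))_i$ and $(\varepsilon_i)_i$, and put $e=b+\varepsilon$ and $L^\circ=\hat\Sigma L_M$. Note that $E\|b\|^2\le n\omega_n$. Let $\langle\cdot,\cdot\rangle$ be the Euclidean or Frobenius inner product. For matrices with $n$ columns and $t\in\{0,1,2\}$, define

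$$
D(A)^2=\|Ab\|^2+\sigma^2\|A\|_F^2,\qquad
Z_t(A,B)=\langle A(tb+\varepsilon),B\varepsilon\rangle-\sigma^2\langle A,B\rangle .
$$

Then $D$ is a Hilbert norm and $Z_t$ is bilinear. Since $L(w)H=I$,

$$
\ell(w)=\|L(w)e\|^2,\qquad R(w)=D\{L(w)\}^2,\qquad \|Ae\|^2-D(A)^2=Z_2(A,A). \tag{S1}
$$

All four lemmas are stated under Assumptions 1–3.

**Lemma S1.**

*(a) For $\mathcal F$-measurable $A$ and $B$, $E\{Z_t(A,B)^2\mid\mathcal F\}\le CD(A)^2\|B\|^2$.*

*(b) For all $\lambda\in[0,1]$ and $w\in\mathcal W$, $cI\preceq\hat S(\lambda)\preceq CI$, $\|L(w)\|\le Cn^{-1/2}$ and $R(w)\ge cp/n$.*

*(c) $\|L_Mb\|^2=O_p\{\omega_n(p/n+\kappa_n^2)\}$ and $\hat\sigma^2-\sigma^2=O_p(n^{-1/2}+\omega_n)$.*

*Proof.* (a) The errors are independent given $\mathcal F$. The linear part of $Z_t$ has variance $t^2\sigma^2\|B^\top Ab\|^2$. By the fourth-moment bound, the centered quadratic part has variance at most $C\|A^\top B\|_F^2\le C\|A\|_F^2\|B\|^2$.

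(b) Assumption 2 gives $\hat S(\lambda)\preceq CI$ for $0\le\lambda\le2+\eta$. For $x\ge0$, $\tau\ge1$ and $\lambda\in[0,1]$, we have $x\le\tau x^\lambda+x^2/\tau$. Therefore $cI\preceq\tau\hat S(\lambda)+(C/\tau)I$, and a large constant $\tau$ gives the lower bound on $\hat S(\lambda)$. It follows that $\|L_m\|^2\le Cn^{-1}\|\hat S(2\lambda_m)\|\le C/n$. Finally, $p=\|L(w)H\|_F^2\le Cn\|L(w)\|_F^2$.

(c) We have

$$
\|L_Mb\|\le C\Big\|\frac1n\sum_i\delta_ih_ib_i\Big\|+C\kappa_nn^{-1/2}\|b\| .
$$

The average has mean $E_T(hb)=0$ and second moment at most $p\omega_n/n$, which proves the first claim. Let $\Pi=I-HL_1$. Then $(n-p)(\hat\sigma^2-\sigma^2)=\|\Pi b\|^2+Z_2(\Pi,\Pi)$, and the last term is $O_p(n^{1/2})$ by (a). ∎

The next lemma is a uniform law of large numbers that does not depend on the grid.

**Lemma S2.** *We have $\sup_w\|L(w)\varepsilon\|^2=O_p(p/n)$. If $p\to\infty$ and $\omega_n=O(p/n)$, then*

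$$
\sup_w\big[\,|\ell(w)-R(w)|+|Z_1\{L(w),L^\circ\}|\,\big]=o_p(p/n).
$$

*Proof. Step 1: a representation.* Sort the observations by increasing $\hat\delta_i$, and put $v_i=\max(1,\hat\delta_i)$. Let $P_j$ be the $p\times n$ matrix whose $i$th column is $v_ih_i/n$ for $i\le j$ and zero otherwise. All $P_j$ and $P_j-P_l$ have spectral norm at most $Cn^{-1/2}$.

The sequence $\hat\delta_i^\lambda/v_i$ is unimodal in $i$ and lies in $[0,1]$. Summation by parts therefore gives

$$
n^{-1}H^\top\hat\Delta^\lambda=\sum_j\gamma_jP_j,\qquad \sum_j|\gamma_j|\le2 .
$$

Thus $\sup_w\|L(w)\varepsilon\|\le C\max_j\|P_j\varepsilon\|$. Doob's inequality bounds the conditional second moment of this maximum by $4\sigma^2\|P_n\|_F^2\le Cp/n$. This proves the first claim.

For $0\le\lambda\le\mu\le1$ and $x\ge0$, we have $x^\mu-x^\lambda\le(\mu-\lambda)x^2$. By Lemma S1(b), $\hat S(\mu)\preceq\exp\{C'(\mu-\lambda)\}\hat S(\lambda)$ for a constant $C'$. Hence the matrices $G_m=\exp(C'\lambda_m)\hat S(\lambda_m)^{-1}$ satisfy

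$$
0\preceq G_1\preceq\dots\preceq G_M\preceq CI .
$$

Each $L(w)$ is a linear combination of the $G_mP_j$ whose absolute coefficients sum to at most two. By (S1), it suffices to show that $Z_t(A,B)=o_p(p/n)$ uniformly over $A,B\in\{G_mP_j\}_{m,j}\cup\{L^\circ\}$.

Since $\|b\|^2=O_p(p)$, we may condition on $\mathcal F$ and assume $\|b\|^2\le Cp$. By Lemma S1(a), any two fixed $p\times n$ matrices of spectral norm at most $Cn^{-1/2}$ then satisfy

$$
D(A)^2\le Cp/n,\qquad E\{Z_t(A,B)^2\mid\mathcal F\}^{1/2}\le C\sqrt p/n=o(p/n). \tag{S2}
$$

Define the random norm $\|A\|_*^2=\|A\varepsilon\|^2+D(A)^2$. It satisfies

$$
\|A\|_*^2\le2D(A)^2+Z_0(A,A),\qquad |Z_t(A,B)|\le4\|A\|_*\|B\|_* .
$$

Fix an integer $k$. The constants below do not depend on $k$.

*Step 2: a net in $j$.* For $l\le j$, we have $D(P_j-P_l)^2\le V(j)-V(l)$, where

$$
V(j)=Cn^{-1}\sum_{i\le j}b_i^2+\sigma^2\|P_j\|_F^2 .
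$$

The function $V$ is nondecreasing and at most $Cp/n$. Split $\{1,\dots,n\}$ into at most $k$ intervals on each of which $V$ varies by at most $Cp/(nk)$. On an interval with first index $l$, the process $j\mapsto Z_0(P_j-P_l,P_j-P_l)$ is a martingale. Its maximum is $o_p(p/n)$ by Doob's inequality and (S2). With probability tending to one, therefore, $\|P_j-P_l\|_*^2\le Cp/(nk)$ on all the intervals.

*Step 3: a net in $m$.* Let $l$ range over the first indices from Step 2. The function $m\mapsto\sum_lD(G_m^{1/2}P_l)^2$ is linear in $G_m$, nondecreasing, and at most $Ckp/n$. Split the grid into at most $k^2$ intervals on each of which it varies by at most $Cp/(nk)$.

For such an interval $[m',m'']$, let $Y=G_{m''}-G_{m'}$. Then $D(Y^{1/2}P_l)^2\le Cp/(nk)$. For every $m$ in the interval, $(G_m-G_{m'})^2\preceq C(G_m-G_{m'})\preceq CY$. By (S2), with probability tending to one,

$$
\|(G_m-G_{m'})P_l\|_*^2\le C\|Y^{1/2}P_l\|_*^2\le Cp/(nk)
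$$

simultaneously for all $m$ and $l$.

*Step 4: conclusion.* Every $G_mP_j$ is now within $\|\cdot\|_*$-distance $C\sqrt{p/(nk)}$ of one of at most $k^3$ fixed matrices $G_{m'}P_l$. Apply (S2) to these matrices and to $L^\circ$. With probability tending to one, their squared $\|\cdot\|_*$-norms are at most $Cp/n$, and the required supremum is at most $Cp/(n\sqrt k)$. Since $k$ is arbitrary, the lemma follows. ∎

The logarithmic rate comes from analyticity in the exponent.

**Lemma S3.** *There are real $\mathcal F$-measurable matrices $B_{jk}$, for $1\le j\le CJ_n$ and $k\ge0$, with $\|B_{jk}\|\le C2^{-k}n^{-1/2}$, such that each $L_m$ equals $\sum_{k\ge0}u^kB_{jk}$ for some $j$ and some $u\in[-1,1]$.*

*Proof.* Let $0<a\le\min(1/2,\eta/4)$ and $\lambda_0\in(0,1]$, and consider the complex disc $|z-\lambda_0|\le a\lambda_0$. On it, the derivative of $z\mapsto x^z$ has modulus at most $1/\lambda_0$ if $0<x\le1$, and at most $(4/\eta)x^{1+\eta/2}$ if $x>1$. Setting $0^z=0$ on the disc, we obtain for all $x\ge0$

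$$
|x^z-x^{\lambda_0}|\le Ca\max(1,x)^{1+\eta/2}, \tag{S3}
$$

where $C$ does not depend on $a$. If $x\ge\exp(-\rho_n)$, then (S3) also holds with $\lambda_0=0$ on the disc $|z|\le a/\rho_n$, because the derivative is then at most $2\rho_n$ in modulus for $x\le1$.

By (S3) and Assumption 2, $\|(\hat\Delta^z-\hat\Delta^{\lambda_0})H\|\le Ca\sqrt n$, and so $\|\hat S(z)-\hat S(\lambda_0)\|\le Ca$. Choose $a$ to be a small enough constant. Then $n^{-1}\hat S(z)^{-1}H^\top\hat\Delta^z$ is analytic on the disc and has norm at most $Cn^{-1/2}$. Cauchy's estimates give an expansion of the stated form on the concentric disc of half the radius.

The centers $\lambda_0=(1-a/2)^i$, $i\ge0$, cover $[a/(2\rho_n),1]$ with at most $CJ_n$ of these smaller discs. Under the second alternative in (3), the disc centered at zero covers the rest of $[0,1]$. Under the first, the only remaining candidate is $L_1$, which is its own one-term expansion. ∎

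Let $\mathcal A=\{\sum_m\mu_mL_m:\sum_m|\mu_m|\le2\}$ and $K_n'=J_n^2\min\{M,\log(2+p+n\omega_n)\}$.

**Lemma S4.** *There is a random variable $W\ge n^{-1/2}$, with $W^2=O_p(K_n'/n)$, such that for all $A\in\mathcal A$,*

$$
|Z_1(A,L^\circ)|+|Z_2(A,A)|\le W\{D(A)+W\},\qquad D(A)\le\|Ae\|+2W. \tag{S4}
$$

*Proof.* Condition on $\mathcal F$. For a fixed matrix $B$, let

$$
U_t(B)=\sup_{A\in\mathcal A}\frac{|Z_t(A,B)|}{D(A)+n^{-1/2}} .
$$

On a space with $D$-orthonormal basis $A_1,\dots,A_d$, the supremum of $Z_t(A,B)^2/D(A)^2$ equals $\sum_iZ_t(A_i,B)^2$. By Lemma S1(a), its mean is at most $Cd\|B\|^2$. Taking the span of the candidates gives $E\{U_t(B)^2\mid\mathcal F\}\le CM\|B\|^2$.

By Lemma S3, each $A\in\mathcal A$ can also be written as $\sum_{j,k}c_{jk}B_{jk}$, with $\sum_j|c_{jk}|\le2$ for every $k$. Put $k_0=\lceil\log_2(2+p+\|b\|^2)\rceil$. Then

$$
D(B_{jk})\le\|B_{jk}\|(\|b\|^2+\sigma^2p)^{1/2}\le C2^{k_0-k}n^{-1/2}.
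$$

Write $A=A'+A''$, where $A''$ collects the terms with $k\ge k_0$. Then $D(A'')\le Cn^{-1/2}$, and

$$
|Z_t(A'',B)|\le2\sum_{k\ge k_0}\Big\{\sum_jZ_t(B_{jk},B)^2\Big\}^{1/2}.
$$

The right side does not depend on $A$. By Minkowski's inequality, its conditional $L^2$ norm is at most $C(J_n/n)^{1/2}\|B\|$. The part $A'$ lies in a fixed space of dimension at most $CJ_nk_0$ and satisfies $D(A')\le D(A)+Cn^{-1/2}$. Together with the first paragraph, this gives

$$
E\{U_t(B)^2\mid\mathcal F\}\le CJ_n\min(M,k_0)\|B\|^2 .
$$

Now set

$$
W=n^{-1/2}+U_1(L^\circ)+2\sum_{k\ge0}\Big\{\sum_jU_2(B_{jk})^2\Big\}^{1/2}.
$$

Then $E(W^2\mid\mathcal F)\le CJ_n^2\min(M,k_0)/n$. Jensen's inequality gives $Ek_0\le C\log(2+p+n\omega_n)$, so $W^2=O_p(K_n'/n)$.

Expanding $Z_2(A,A)=\sum_{j,k}c_{jk}Z_2(A,B_{jk})$ proves the first inequality in (S4). By (S1), it implies $D(A)^2\le\|Ae\|^2+WD(A)+W^2$, which gives the second. ∎

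### S2.2 Proof of Theorem 1

Comparing $\mathcal C(\hat w)$ with the value of $\mathcal C$ at the IWLS vertex gives

$$
\tfrac12\|\{L(\hat w)-L_M\}e\|^2\le\phi_n\hat\sigma^2\langle L_M-L(\hat w),L^\circ\rangle\le C\phi_n\hat\sigma^2p/n .
$$

Lemma S1 gives $\|L_Me\|^2=O_p(p/n+\kappa_n^2\omega_n)$ and $\hat\sigma^2=O_p(1)$. In addition, $R(w)\le2\ell(w)+2\|L(w)\varepsilon\|^2+Cp/n$ for every $w$. By Lemma S2,

$$
\ell(\hat w)+R(\hat w)=O_p\{(1+\phi_n)p/n+\kappa_n^2\omega_n\}. \tag{S5}
$$

In case (i), the right side is $o_p(\xi_n)$. Both denominators in (2) are at least $\xi_n$, so (2) follows.

For case (ii), take any $w\in\mathcal W$ and put $A=L(\hat w)-L(w)$. The first-order condition at $\hat w$ is

$$
2\langle Ae,\hat\Sigma\{L(\hat w)-L_M\}e\rangle+\phi_n\hat\sigma^2\langle A,L^\circ\rangle\le0 .
$$

Combine it with the identity $\ell(\hat w)-\ell(w)=2\langle Ae,L(\hat w)e\rangle-\|Ae\|^2$. With $q_n=\|L^\circ b\|+s_n\ell(\hat w)^{1/2}$, we obtain

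$$
\ell(\hat w)-\ell(w)\le2q_n\|Ae\|-\|Ae\|^2+2Z_1(A,L^\circ)+(2\sigma^2-\phi_n\hat\sigma^2)\langle A,L^\circ\rangle . \tag{S6}
$$

By passing to subsequences, we may assume that $n\xi_n/p$ either diverges or stays bounded. If it diverges, then $\omega_n=O(\xi_n)$ and case (i) applies. If it is bounded, then $p\to\infty$ and $\omega_n=O(p/n)=o(1)$.

In the latter case, the first two terms on the right of (S6) sum to at most $q_n^2$, which is $o_p(p/n)$ by Lemma S1(c) and (S5). The third is uniformly $o_p(p/n)$ by Lemma S2. So is the fourth, since $\phi_n\hat\sigma^2-2\sigma^2=o_p(1)$ and $|\langle A,L^\circ\rangle|\le Cp/n$. Hence $\ell(\hat w)=\min_w\ell(w)+o_p(p/n)$. Since $\sup_w|\ell(w)-R(w)|=o_p(p/n)$ and $\min_wR(w)\ge cp/n$, both statements in (2) follow. ∎

### S2.3 Proofs of Theorem 2 and Corollary 1

For those $n$ with $K_n=p$, both bounds follow from (S5). Suppose instead that $K_n=K_n'<p$, and set

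$$
\Gamma=q_n+W+\sigma^{-1}|\hat\sigma^2-\sigma^2|\,\|L^\circ\|_F .
$$

Lemmas S1 and S4 and (S5) give

$$
\Gamma^2=O_p\Big\{r_n+\frac{K_n}n+\Big(\frac1n+\omega_n^2\Big)\frac pn\Big\}=O_p\Big(\frac{K_n}n+r_n\Big).
$$

The matrix $A$ in (S6) belongs to $\mathcal A$, and $\sigma\|A\|_F\le D(A)$. By (S4), for all $w$ simultaneously,

$$
\ell(\hat w)-\ell(w)\le2\Gamma(\|Ae\|+3W)-\|Ae\|^2\le\Gamma^2+6\Gamma W\le7\Gamma^2 .
$$

This proves (4).

Next, (S1) and (S4) give $|\ell(w)-R(w)|\le W\{R(w)^{1/2}+W\}$. Apply this at $\hat w$ and at a minimizer of $R$ to get

$$
R(\hat w)-\min_wR(w)\le7\Gamma^2+2W^2+2WR(\hat w)^{1/2}.
$$

By (S5), the last term is $O_p(\sqrt{pK_n}/n+K_n/n+\kappa_n^2\omega_n)$. Since $K_n\le p$, this proves (5).

Under the conditions of Corollary 1, $K_n=K_n'$ for large $n$. Both remainders and $W^2$ are then $o_p(p/n)$. For all $w$, we have $R(w)\ge cp/n$ and $\ell(w)^{1/2}\ge R(w)^{1/2}-2W$. Both denominators are thus at least $cp/n$ with probability tending to one, and the corollary follows. ∎

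### S2.4 Proof of Proposition 1

Since $L(w)L_1^\top=L_1L_1^\top$, under $f=0$ we have the Gauss–Markov identity

$$
\mathrm{TEPE}(w)=\sigma^2\|L_1\|_F^2+\sigma^2\|L(w)-L_1\|_F^2,
$$

which is also Proposition 1 of ZXZ. The first term is $O_p(1/n)$. Optimality under $f=0$ therefore forces

$$
n\|L(\tilde w)-L_1\|_F^2\xrightarrow{p}0 . \tag{S7}
$$

The likelihood ratio of $f=tg/\sqrt n$ against $f=0$ has second moment at most $\exp(t^2\sup g^2/\sigma^2)$. By the Cauchy–Schwarz inequality, (S7) also holds under $f=tg/\sqrt n$.

Work under this second model. Let $d\ne0$ be the source coefficient of $g$ minus its target coefficient, and let $\xi_g$ be its target approximation error. Then $n\xi_n=t^2\xi_g$ and $\|b\|=O_p(1)$. By the law of large numbers,

$$
\sqrt nL_1b\xrightarrow{p}td,\qquad \sqrt nL_Mb\xrightarrow{p}0,\qquad n\sigma^2\|L_M\|_F^2\xrightarrow{p}v=\sigma^2E_S(\delta^2\|h\|^2).
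$$

By (S7), also $\sqrt nL(\tilde w)b\xrightarrow{p}td$. Comparison with the IWLS vertex gives

$$
\frac{\mathrm{TEPE}(\tilde w)}{\min_w\mathrm{TEPE}(w)}\ge\frac{t^2\xi_g+t^2\|d\|^2}{t^2\xi_g+v}+o_p(1).
$$

The constant on the right exceeds one when $t^2\|d\|^2>v$. ∎

### S2.5 Proofs of Theorem 3 and Corollary 2

We construct a model in which the best convex combination has no error in $k$ coordinates, although every estimator must estimate them from noisy data. All constants in this section are absolute. Let

$$
k=\min\{M-2,\ p,\ \lfloor c_0\log(n\xi_n)\rfloor\},
$$

where $c_0$ is a small constant chosen below. For $C_0$ large enough, $k\ge1$ and $k\ge c\min(M,p,\log N_n)$.

*Step 1: a curve that surrounds the origin.* Put $r=\lfloor(M-1)/(k+1)\rfloor$. The exponents $ir/(M-1)$, $i=0,\dots,k$, belong to the grid. Let $u_i=2^{ir/(M-1)}$. The successive gaps in $1=u_0<\dots<u_k<2$ are at least $c/k$.

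For $j=1,\dots,k$, let $a_j=1+j/k$ and define

$$
\pi_j(u)=\frac{(u+1)(u+a_j)}{2(1+a_j)},\qquad
\gamma_j(u)=\frac{(u-2)(u-t_j)}{2(1+a_j)},\qquad
\beta_j=\frac{\gamma_j}{\pi_j}.
$$

Choose $t_j$ so that $\sum_{i=0}^k\beta_j(u_i)=0$. This makes $t_j$ a weighted average of the $u_i$, so $t_j\in[1,2]$. We claim that, for every unit vector $v\in\mathbb R^k$,

$$
\max_{0\le i\le k}\langle v,\beta(u_i)\rangle\ge\exp(-Ck). \tag{S8}
$$

Write

$$
\langle v,\beta(u)\rangle=\frac{(u-2)Q(u)}{(u+1)\prod_j(u+a_j)},\qquad
Q(u)=\sum_jv_j(u-t_j)\prod_{l\ne j}(u+a_l).
$$

Take $j$ with $|v_j|\ge k^{-1/2}$. Since $(j-1)!(k-j)!\ge2^{-k}(k-1)!$ and $k!\ge k^k\exp(-k)$,

$$
|Q(-a_j)|=|v_j|(a_j+t_j)\frac{(j-1)!(k-j)!}{k^{k-1}}\ge\exp(-Ck).
$$

The degree of $Q$ is at most $k$, so Lagrange interpolation at the $u_i$ gives

$$
|Q(-a_j)|\le\max_i|Q(u_i)|\sum_{i=0}^k\frac{4^k}{(c/k)^k\,i!\,(k-i)!}\le\exp(Ck)\max_i|Q(u_i)| .
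$$

Because $2-u_i\ge c/k$, it follows that $\max_i|\langle v,\beta(u_i)\rangle|\ge\exp(-Ck)$. These $k+1$ numbers sum to zero, so their maximum is at least $1/k$ times their largest absolute value. This proves (S8).

*Step 2: the model.* The covariate space consists of $p$ cells, each with mass $1/p$ under both laws. The $j$th coordinate of $h$ is $\sqrt p$ times the indicator of cell $j$. A cell $j>k$ is a single point, at which $\delta=1$ and $b=0$.

A cell $j\le k$ consists of three points $(j,l)$, $l=0,1,2$. Let $\pi_{jl}$ and $\gamma_{jl}$ be the coefficients of $u^l$ in $\pi_j$ and $\gamma_j$. The $\pi_{jl}$ are at least $1/6$ and sum to one. Give $(j,l)$ source mass $\pi_{jl}/p$, and set

$$
\delta(j,l)=2^l/\pi_j(2),\qquad b(j,l)=\alpha\sqrt p\,\gamma_{jl}/\pi_{jl}.
$$

Since $\pi_j(2)\in[2,9/4]$, we have $4/9\le\delta\le2$. Since $\gamma_j(2)=0$, we have $E_T(hb)=0$, and so $\theta^*=\theta$. The $\gamma_{jl}$ are bounded and $\gamma_{j2}\ge1/6$, so $E_T(b^2)\asymp k\alpha^2$. Choose $\alpha>0$ to make $E_T(b^2)=\xi_n$. Then $\alpha^2p\le C$, and $b$ is bounded.

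*Step 3: the oracle.* For $j\le k$, define

$$
X_{jl}=\frac pn\sum_i1\{x_i=(j,l)\},\qquad Y_{jl}=\frac{\sqrt p}n\sum_i1\{x_i=(j,l)\}\,e_i .
$$

With $u=2^\lambda$, the error in coordinate $j$ of the candidate with exponent $\lambda$ is $\sum_lu^lY_{jl}/\sum_lu^lX_{jl}$. The means of $X_{jl}$ and $Y_{jl}$ are $\pi_{jl}$ and $\alpha\gamma_{jl}$, and their variances are at most $p/n$ and $C/n$. By Chebyshev's inequality, with probability at least $0.99$,

$$
\max_{j,l}|X_{jl}-\pi_{jl}|\le C\sqrt{kp/n},\qquad \max_{j,l}|Y_{jl}-\alpha\gamma_{jl}|\le C\sqrt{k/n}. \tag{S9}
$$

Since $n\ge C_0p^2$, the probability that some cell is empty is at most $p\exp(-n/p)\le0.01$. Let $\mathcal G$ be the event that (S9) holds and no cell is empty. It does not depend on $\theta$ and has probability at least $0.98$.

We have $n/p\ge n\xi_n\ge\exp(k/c_0)$. For small $c_0$, the first bound in (S9) is therefore below $1/12$. On $\mathcal G$, the first $k$ coordinates of the error of the candidate at $u_i$ are then within Euclidean distance $Ck/\sqrt n$ of $\alpha\beta(u_i)$. Since $\alpha\asymp\sqrt{\xi_n/k}$, a small $c_0$ also makes this distance smaller than $\alpha$ times the right side of (S8).

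Thus every unit vector has a positive inner product with one of these $k+1$ error vectors. By separation, their convex hull contains the origin of $\mathbb R^k$.

Let $\bar\theta=L_1(y-b)$ and $\zeta=\bar\theta-\theta$. In each coordinate $j>k$, all candidates have error $\zeta_j$. Hence

$$
\min_w\ell(w)\le\sum_{j>k}\zeta_j^2\quad\text{on }\mathcal G. \tag{S10}
$$

*Step 4: an arbitrary estimator.* Condition on a design with positive cell counts $n_j$. Then $\bar\theta$ is sufficient for $\theta$, and $\zeta\sim N(0,V)$ with $V=\operatorname{diag}\{1/(pn_j)\}$. Give $\theta$ the prior $N(0,\tau I)$. The posterior of $\zeta$ is normal with mean $V(V+\tau I)^{-1}\bar\theta$ and covariance $(V^{-1}+\tau^{-1}I)^{-1}$. As $\tau\to\infty$, its total variation distance from $N(0,V)$ tends to zero in probability.

Choose $c_1>0$ with $\Pr(\chi_k^2\ge c_1k)\ge0.9$ for all $k$. The vector $\tilde\theta-\bar\theta$ is fixed given the data and any auxiliary randomization. By the symmetry of $N(0,V)$, the event

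$$
\langle\zeta,\tilde\theta-\bar\theta\rangle\ge0,\qquad \sum_{j\le k}\zeta_j^2/V_{jj}\ge c_1k
$$

has conditional probability at least $0.45-o(1)$ as $\tau\to\infty$. Averaging over designs, its intersection with $\mathcal G$ has probability at least $0.45(0.99)-0.02-o(1)$, which exceeds $2/5$ for large $\tau$.

On this intersection, $\|\tilde\theta-\theta\|^2\ge\|\zeta\|^2$, and (S9) gives $V_{jj}\ge1/(2n)$ for $j\le k$. By (S10), the regret is at least $c_1k/(2n)$. A supremum over $\theta$ is at least a prior average, so Theorem 3 follows.

For Corollary 2, the lower bound is Theorem 3. For the upper bound, note that

$$
E\|\hat S(1)-I\|_F^2\le Cp^2/n\to0,\qquad Es_n^2\le p^2/n_t\le\min(p^{-1},n_t^{-1/3}).
$$

The two-sided bound on $\delta$ then gives Assumption 2, together with $\omega_n\le C\xi_n\le C/p$. We also have $\kappa_n=0$, and (3) holds with $\rho_n=1$. Hence $r_n=O_p(1/n)$ and $K_n\le C\min(M,p,\log N_n)$, and (4) gives the result. ∎
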